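\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\e}{{\rm e}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\A}{{\bf A}}
\newcommand{\B}{{\bf B}}
\newcommand{\X}{{\bf X}}
\newcommand{\Z}{{\bf Z}}
\newcommand{\Id}{{\bf I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}

\begin{document}
\title{Matrix Infinitely Divisible Series: Sharp Tail Exponents for Noncommuting Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Gao, Hsieh, Hang and Tao bounded the tail of the largest eigenvalue of a matrix infinitely divisible (i.d.) series $\sum_k\xi_k\A_k$ in terms of $\rho=\|\sum_k\A_k^2\|$. Their exponent is dictated by commuting coefficients. We prove a tail inequality whose explicit exponent also involves the commutativity parameter $\kappa\le\rho$ of Bandeira et al. It holds for every i.d. law with an exponential moment, has no unspecified constants, and contains the earlier theorem as the case $\kappa=\rho$. For bounded jumps, and for all sums of independent bounded matrices, we obtain a Bennett-type inequality. Its exponent has three limiting forms: Bennett's function, the large deviation rate of the largest eigenvalue of the Gaussian unitary ensemble, and that of the longest increasing subsequence. For Gaussian and for Poisson weights, our bound on the trace moment-generating function is attained up to a factor $4(\rho/\kappa)^3$. As a result, the exponent is optimal for the expected number of eigenvalues above a level, and in the Gaussian case for the tail probability as well. We give applications to chance constraints and to random Cayley graphs.
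\end{abstract}

\begin{IEEEkeywords}
Random matrix, tail inequality, infinitely divisible distribution, largest eigenvalue, Bennett's inequality, intrinsic freeness
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}

Many arguments in information theory, learning and optimization need a bound on the extreme eigenvalues of a sum of random matrices. Ahlswede and Winter introduced a Laplace transform method for this purpose \cite{aw}, and Tropp gave it its present form \cite{tropp12}. Minsker \cite{minsker} and Martinez-Taboada and Ramdas \cite{mr} replaced the ambient dimension by an intrinsic one. Kroshnin and Suvorikova treated unbounded summands \cite{ks}.

A basic model is the series $\X=\sum_{k=1}^K\xi_k\A_k$ with fixed self-adjoint $d\times d$ coefficients. Zhang {\it et al.} considered independent centered infinitely divisible (i.d.) weights with a common triplet $(b,\sigma^2,\nu)$. Put $\rho=\lmax(\sum_k\A_k^2)$ and assume $\|\A_k\|\le1$.\footnote{The hypothesis printed in \cite{zhang} is $\lmax(\A_k)\le1$, but a two-sided bound is needed. Take $d=K=1$, $\A_1=-2$, and let $1-\xi_1$ be Poisson with mean one. The left side of \eqref{eq:old} is then $\exp(-(\frac12+o(1))t\log t)$ and the right side is $\exp(-(1+o(1))t\log t)$.} Their main theorem \cite[Theorem 3.1]{zhang} states that
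\begin{equation}\label{eq:old}
\PP\{\lmax(\X)>t\}\le d\exp\Big(-\rho\int_0^{t/\rho}\alpha^{-1}(s)\,ds\Big),\qquad
\alpha(s)=\sigma^2s+\int_{\mathbb R}|u|(\e^{s|u|}-1)\,\nu(du),
\end{equation}
whenever $t/\rho$ lies in the range of $\alpha$. This is a scalar Chernoff bound multiplied by $d$, and it gains nothing when the coefficients fail to commute.

That noncommutativity should help was shown for Gaussian series by Tropp \cite{tropp18} and by Bandeira, Boedihardjo and van Handel \cite{bbvh}; see also \cite{bahmani}. Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang recently found a natural measure of commutativity $\kappa_0\le\rho$ ({\it cf.} Definition \ref{def:kappa}). For a standard Gaussian series ${\bf G}$ they proved \cite[Theorem 1.5]{fock}
\begin{equation}\label{eq:fock}
\E\|{\bf G}\|\le2\sqrt\rho+6\sqrt{\kappa_0\log d}.
\end{equation}
Other sums are handled by comparison with a Gaussian matrix. For summands of norm at most $R$, Brailovskaya and van Handel obtained an error with the term $R^{1/3}\rho^{1/3}(\log d)^{2/3}$ \cite{bvh}. Tropp reduced the one-sided error to
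\begin{equation}\label{eq:tropp}
\sqrt{2\big(\tfrac13R\,\E\lmax({\bf G})+\sigma_*^2\big)\log d}+\tfrac13R\log d,
\end{equation}
where $\sigma_*^2$ is the weak variance \cite[Theorem 1.1]{tropp26}.

These results locate the spectrum well, but they do not identify the exponent of the tail. In this work, we ask what should replace the exponent in \eqref{eq:old} once $\kappa_0$ is known. We give an explicit formula for all i.d. weights and prove that it is the correct one for Gaussian and Poisson weights.

\subsection{Overview of the Main Results}

The paper makes three contributions: 1) a tail inequality that contains \eqref{eq:old}; 2) Bennett-type and Bernstein-type inequalities with explicit constants; and 3) matching lower bounds.

First, let $\phi(\theta)=\log\E\,\e^{\theta\xi_1}$. For every $\kappa\in[\kappa_0,\rho]$ we show that $\E\tr\e^{\theta\X}\le d\,\e^{\Psi(\theta)}$, where
\begin{equation}\label{eq:Psi}
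\Psi(\theta)=\frac\kappa2\,|\phi(\theta)-\phi(-\theta)|+\int_0^{\sqrt{\phi(\theta)+\phi(-\theta)}}\sqrt{4(\rho-\kappa)+\kappa^2r^2}\,dr .
\end{equation}
The new tail exponent is the Legendre transform of $\Psi$ ({\it cf.} Theorem \ref{thm:tail}).

Second, for bounded jumps the exponent becomes an elementary integral ({\it cf.} Corollary \ref{cor:bennett}). For weights of unit variance it gives
\[
\E\lmax(\X)\le2\sqrt{\rho-\kappa}+\sqrt{2\kappa\log d}+(\rho-\kappa)^{1/6}(R\log d)^{2/3}+\tfrac13R\log d .
\]
In the combination of \eqref{eq:fock} and \eqref{eq:tropp}, the constant $6$ is thus lowered to the optimal $\sqrt2$. The term $\rho^{1/4}(R\log d)^{1/2}$ is replaced by one of smaller order whenever $R\log d\ll\sqrt\rho$.

Third, we show that $\Psi$ is attained up to an additive error $\log4+3\log(\rho/\kappa)$, uniformly in $\theta$, for every integer ratio $\rho/\kappa\ge2$ ({\it cf.} Theorem \ref{thm:sharp}). The Gaussian example is the Gaussian unitary ensemble (GUE). The Poisson example is a limit of series built from representations of symmetric groups.

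Several ingredients are borrowed. The parameter $\kappa_0$, and the idea of bounding a creation operator by the number operator, come from \cite{fock}, which treats Gaussian weights and announces further work on Bernstein-type bounds. The use of Stahl's theorem to exchange summands is Tropp's \cite{tropp26}. Conjugating a semigroup by an exponential weight is Davies' method \cite{davies}. The link between star transpositions, free probability and the GUE appears in \cite{biane,kn}. We add a time-dependent weight for which the resulting differential inequality integrates exactly, a reduction of any i.d. law to a single Poisson law, and the proof of optimality.

Section \ref{sec:pre} collects the preliminaries, and Section \ref{sec:main} states the main results. Sections \ref{sec:opt} and \ref{sec:cayley} contain applications, and Section \ref{sec:con} concludes. Appendix \ref{app:sym} recalls some facts on symmetric groups. All proofs are in Appendix \ref{app:proof}.

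\section{Preliminaries on Infinitely Divisible Distributions}\label{sec:pre}

We first compare an i.d. law with a Poisson law, and then state our bounds on the matrix moment-generating function (mgf).

\subsection{Infinitely Divisible Distributions}

Let $\xi$ be a centered, nonconstant i.d. random variable with triplet $(b,\sigma^2,\nu)$. As in \cite{zhang}, we assume that $M:=\sup\{\theta\ge0:\E\,\e^{\theta|\xi|}<\infty\}$ is positive. The measure $\mu(du)=\sigma^2\delta_0(du)+u^2\nu(du)$ has total mass $v=\E\xi^2$. By the L\'evy--Khintchine formula \cite[Theorem 25.17]{sato}, for $|\theta|<M$,
\begin{equation}\label{eq:LK}
\phi(\theta):=\log\E\,\e^{\theta\xi}=\int_{\mathbb R}\phi_u(\theta)\,\mu(du),\qquad
\phi_u(\theta):=\frac{\e^{u\theta}-1-u\theta}{u^2},\quad\phi_0(\theta):=\frac{\theta^2}2 .
\end{equation}
The case $\mu=c\delta_r$ is a centered Poisson law with jump $r$ and variance $c$, or a Gaussian law if $r=0$. For $\theta>0$ we write
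\[
\overline\phi(\theta)=\max\{\phi(\theta),\phi(-\theta)\},\qquad
\Delta(\theta)=\phi(\theta)+\phi(-\theta),\qquad
\Delta_R(\theta)=\phi_R(\theta)+\phi_R(-\theta)=\frac{4\sinh^2(R\theta/2)}{R^2}.
\]

\begin{lemma}\label{lem:poisson}
For every $0<\theta<M$ there are $c>0$ and $r\in\mathbb R$ such that $\phi\le c\,\phi_r$ on $[-\theta,\theta]$, with equality at both endpoints.
\end{lemma}

For real $n,x\ge0$, define
\begin{equation}\label{eq:H}
H_n(x):=\inf_{y>0}\Big\{y+n\log\Big(1+\frac xy\Big)\Big\}=\int_0^{\sqrt x}\sqrt{4n+r^2}\,dr-\frac x2 .
\end{equation}
The first expression shows that $0\le H_n(x)\le2\sqrt{nx}$ and $H_n(nx)=nH_1(x)$. For $n,x>0$ the minimizer is the positive root of $y(y+x)=nx$. Hence $H_n'(x)=y/x=\frac12(\sqrt{1+4n/x}-1)$, which proves the second expression.

\subsection{Matrix Inequalities for Infinitely Divisible Distributions}

\begin{definition}[{\cite{fock}}]\label{def:kappa}
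For a finite family $\B=(\B_l)$ of self-adjoint matrices, let $\rho(\B)=\lmax(\sum_l\B_l^2)$. Let $\kappa_0(\B)$ be the largest eigenvalue of the block matrix whose $(l,l')$ block is $\B_{l'}\B_l$, that is,
\[
\kappa_0(\B)=\max\Big\{\sum_{l,l'}\langle\B_{l'}x_l,\B_lx_{l'}\rangle:\ x_l\in\mathbb C^d,\ \sum_l\|x_l\|^2=1\Big\}.
\]
\end{definition}
This is the square of the parameter called $\kappa$ in \cite{fock}. By \cite[Proposition 1.3]{fock},
\begin{equation}\label{eq:omega}
\kappa_0(\B)\le\min\{\rho(\B),\omega(\B)\},\qquad
\omega(\B):=\Big\|\sum_l{\rm vec}(\B_l){\rm vec}(\B_l)^*\Big\|=\max_{{\bf W}={\bf W}^*,\,\|{\bf W}\|_F=1}\sum_l(\tr\B_l{\bf W})^2 .
\end{equation}

From now on, a {\it matrix i.d. series} is $\X=\sum_{k=1}^K\xi_k\A_k$, where the $\xi_k$ are independent copies of $\xi$ and the $\A_k$ are self-adjoint $d\times d$ matrices, not all zero, with $\|\A_k\|\le1$. We write $\rho=\rho(\A)$ and $\kappa_0=\kappa_0(\A)$. Note that $\kappa_0\ge\max_k\|\A_k\|^2>0$.

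Our results for bounded jumps also cover general independent sums. By the Gram--Schmidt process, a bounded centered self-adjoint random matrix $\Z_j$ can be written as a finite sum $\sum_{l\in\mathcal G_j}\zeta_l\B_l$. Here the $\B_l$ are fixed self-adjoint matrices, and the $\zeta_l$ are bounded, centered, orthonormal real functions of $\Z_j$.

\begin{definition}\label{def:type}
Let $v_c>0$, $v_f\ge0$ and $R>0$. A random $d\times d$ matrix $\X$ has {\it type} $(v_c,v_f,R)$ in either of the following cases.
\begin{itemize}
\item[(a)] $\X=\sum_j\Z_j$ is a finite sum of independent matrices as above with $\lmax(\Z_j)\le R$, and the family $\B$ of all their coefficients satisfies $\kappa_0(\B)\le v_c$ and $\rho(\B)\le v_c+v_f$.
\item[(b)] $\X$ is a matrix i.d. series, $\nu$ is supported in $[-R,R]$, $v\kappa_0\le v_c$ and $v\rho\le v_c+v_f$.
\end{itemize}
\end{definition}
One may think of $v_c$ and $v_f$ as the commutative and the free part of the variance. For Gaussian weights every $R>0$ is allowed, and $R=0$ will mean the limit $R\downarrow0$.

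\begin{lemma}\label{lem:bounded}
Let $\X$ have type $(v_c,v_f,R)$, and let $\theta,y>0$. Put $x=v_c\Delta_R(\theta)$ and $\Gamma=v_c\phi_R(\theta)+y+\frac{v_f}{v_c}\log(1+\frac xy)$. Then
\begin{equation}\label{eq:two}
\E\,\e^{\theta\X}\preceq\e^{\Gamma}\,\Id\qquad\text{and}\qquad
\E\{\X^2\e^{\theta\X}\}\preceq\e^{R\theta}\Big(1+\frac xy\Big)\e^{\Gamma}\,\E\X^2 .
\end{equation}
In particular, $\E\,\e^{\theta\X}\preceq\e^{\Psi_R(\theta)}\Id$, where $\Psi_R(\theta):=v_c\phi_R(\theta)+H_{v_f/v_c}(v_c\Delta_R(\theta))$.
\end{lemma}

Lemma \ref{lem:poisson} lets us remove the restriction on the jumps.

\begin{lemma}\label{lem:mgf}
Let $\X$ be a matrix i.d. series, $\kappa\in[\kappa_0,\rho]$ and $0<\theta<M$. Then $\E\tr\e^{\theta\X}\le d\,\e^{\Psi(\theta)}$, where
\begin{equation}\label{eq:Psi2}
\Psi(\theta)=\kappa\,\overline\phi(\theta)+H_{\rho/\kappa-1}\big(\kappa\Delta(\theta)\big).
\end{equation}
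\end{lemma}
By \eqref{eq:H}, the formulas \eqref{eq:Psi} and \eqref{eq:Psi2} agree.

\section{Tail Inequalities for Matrix Infinitely Divisible Series}\label{sec:main}

Let $\cN(t)$ be the number of eigenvalues of $\X$ in $[t,\infty)$. We first give upper bounds and then show that their exponents are attained.

\subsection{Tail Inequalities with a Commutativity Parameter}

\begin{theorem}\label{thm:tail}
Let $\X$ be a matrix i.d. series and $\kappa\in[\kappa_0,\rho]$. With $\Psi$ as in \eqref{eq:Psi}, for every $t>0$,
\begin{equation}\label{eq:tail}
\PP\{\lmax(\X)\ge t\}\le\E\,\cN(t)\le d\exp\Big(-\sup_{0<\theta<M}\{\theta t-\Psi(\theta)\}\Big).
\end{equation}
\end{theorem}

\begin{remark}
The choice $\kappa=\rho$ is always allowed. It gives $\Psi(\theta)=\rho\,\overline\phi(\theta)\le\rho\int\phi_{|u|}(\theta)\mu(du)=\rho\int_0^\theta\alpha(s)\,ds$. Taking $\theta=\alpha^{-1}(t/\rho)$ then yields \eqref{eq:old}.
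\end{remark}

\begin{remark}
In general, $\Psi\le\kappa\overline\phi+2\sqrt{(\rho-\kappa)\Delta}$. Thus $\kappa$ takes over the role of $\rho$ as the multiplier of the cumulant function, and the rest of the variance enters under a square root. No truncation is needed for unbounded jumps. For example, centered standard exponential weights have $\overline\phi(\theta)=-\theta-\log(1-\theta)$ and $\Delta(\theta)=-\log(1-\theta^2)$.
\end{remark}

For bounded jumps, the supremum can be computed.

\begin{corollary}\label{cor:bennett}
Let $\X$ have type $(v_c,v_f,R)$ and let $t>2\sqrt{v_f}$. Then
\begin{equation}\label{eq:bennett}
\PP\{\lmax(\X)\ge t\}\le\E\,\cN(t)\le d\,\e^{-I(t)},\qquad
I(t):=\frac1R\int_{2\sqrt{v_f}}^t\log\frac{2v_c+R\big(s+\sqrt{s^2-4v_f}\big)}{2v_c+R\big(s-\sqrt{s^2-4v_f}\big)}\,ds .
\end{equation}
If $v_f>0$, the factor $d$ may be replaced by $\tr(\E\X^2)/v_f$.
\end{corollary}

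Sending one parameter at a time to zero gives three familiar functions. With $Q(s)=(1+s)\log(1+s)-s$,
\begin{equation}\label{eq:limits}
I(t)\longrightarrow
\begin{cases}
\dfrac{v_c}{R^2}\,Q\Big(\dfrac{Rt}{v_c}\Big),&v_f\to0;\\[2ex]
\dfrac1{v_c}\displaystyle\int_{2\sqrt{v_f}}^t\sqrt{s^2-4v_f}\,ds,&R\to0;\\[2ex]
\dfrac2R\Big(t\,{\rm arccosh}\dfrac t{2\sqrt{v_f}}-\sqrt{t^2-4v_f}\Big),&v_c\to0.
\end{cases}
\end{equation}
The first is the Bennett exponent of \cite[Corollary 3.1]{zhang} and \cite[Theorem 6.1]{tropp12}. The second is the large deviation rate of the largest eigenvalue in the Gaussian ensembles ({\it cf.} \cite{bdg}). For $R=1$, the third is the upper tail rate of the longest increasing sequence among Poisson points of intensity $v_f$ in the unit square \cite{sep}.

We also record a Bernstein-type relaxation, together with a bound on the expectation.

\begin{corollary}\label{cor:bernstein}
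Let $\X$ have type $(v_c,v_f,R)$, and for $\ell>0$ put
\[
T(\ell)=2\sqrt{v_f}+\sqrt{2v_c\ell}+v_f^{1/6}(R\ell)^{2/3}+\tfrac13R\ell .
\]
Then $\PP\{\lmax(\X)\ge T(\ell)\}\le d\,\e^{-\ell}$. If $d\ge2$, then also $\E\lmax(\X)\le T(\log d)$.
\end{corollary}

At $v_f=0$ this is the matrix Bernstein inequality with its usual constants. For a standard Gaussian series it reads
\[
\E\lmax(\X)\le2\sqrt{\rho-\kappa_0}+\sqrt{2\kappa_0\log d}.
\]
The GUE shows that the first constant is optimal, and a diagonal matrix with independent entries shows that the second is.

\subsection{Optimality of the Exponent}

Fix an integer $n\ge1$ and put $m=n+1$. We consider two models.
\begin{itemize}
\item[(G)] The weights are standard Gaussian, and the $\A_k$ form a Frobenius-orthonormal basis of the self-adjoint $m\times m$ matrices. Here $d=\rho=m$. We take $\kappa=1$, so that $(v_c,v_f,R)=(1,n,0)$.
\item[(P)] Let $a>0$, $N\ge m$ and $K=mN-1$. Let $\pi_N$ be the irreducible unitary representation of the symmetric group of $\{0,\dots,K\}$ whose diagram has $m$ rows of length $N$. Let $\A_k$ be the image of the transposition $(0\,k)$, and let $\xi_k+a/N$ be Poisson with mean $a/N$. Here $\rho=K$, and we take $\kappa=N+1$. As $N\to\infty$, we have $\rho/\kappa\to m$ and $(v_c,v_f,R)=(v\kappa,v(\rho-\kappa),1)\to(a,na,1)$.
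\end{itemize}

\begin{theorem}\label{thm:sharp}
In both models $\kappa_0\le\kappa\le\rho$. In (G), and in (P) in the limit $N\to\infty$, for every $\theta>0$,
\begin{equation}\label{eq:sharp}
\frac{\e^{\Psi(\theta)}}{4m^3}\le\frac1d\,\E\tr\e^{\theta\X}\le\e^{\Psi(\theta)} .
\end{equation}
Moreover, fix $x>2$ and $\gamma>0$, take $a=\gamma n$ in (P), and let $t=x\sqrt{v_f}$. Then $I(t)/n$ is a positive constant, and
\begin{equation}\label{eq:ldp}
\log\big(d^{-1}\E\,\cN(t)\big)=-(1+o(1))\,I(t)\qquad(n\to\infty).
\end{equation}
In (P), the limiting type $(a,na,1)$ is used, and the left side is understood as its lower or upper limit as $N\to\infty$.
\end{theorem}

\begin{remark}\label{rem:scope}
In (G) we have $\log d=o(n)$, so \eqref{eq:ldp} also holds for $\log\PP\{\lmax(\X)\ge t\}$. In (P) the dimension tends to infinity first. There we claim optimality for the trace mgf and for $\E\,\cN(t)$, but not for the probability that $\cN(t)\ge1$.
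\end{remark}

\begin{remark}
Following \cite{tropp26}, one could majorize $\phi$ on $[-\theta,\theta]$ by a Gaussian cumulant function instead of using Lemma \ref{lem:poisson}. Even with our sharp Gaussian bound, this replaces $\Delta$ by $2\overline\phi$ in \eqref{eq:Psi2}. For Poisson weights $2\overline\phi>\Delta$, so that route cannot reach the exponent $I(t)$.
\end{remark}

\section{Applications in Optimization}\label{sec:opt}

Let $\mathcal A_0,\dots,\mathcal A_K$ be affine functions of a decision vector ${\bf x}$, with values in the symmetric $d\times d$ matrices. For $0<\epsilon<1$, consider the chance constraint
\begin{equation}\label{eq:chance}
\PP\Big\{\mathcal A_0({\bf x})-\sum_{k=1}^K\xi_k\mathcal A_k({\bf x})\succeq{\bf 0}\Big\}\ge1-\epsilon .
\end{equation}
Its safe tractable approximations in \cite{nem,so,zhang} multiply the matrix standard deviation by a factor that grows with $d$. In the following one, that factor is close to $2$.

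\begin{theorem}\label{thm:chance}
Suppose that $v=1$ and that $\nu$ is supported in $[-R,R]$. Fix $\delta>0$ and let $\ell=\log(d/\epsilon)$. Then \eqref{eq:chance} holds if there are $\gamma_1,\gamma_2,\gamma_3>0$ such that
\begin{gather*}
\big\|[\mathcal A_1({\bf x})\ \cdots\ \mathcal A_K({\bf x})]\big\|\le\gamma_1,\qquad
\big\|[{\rm vec}\,\mathcal A_1({\bf x})\ \cdots\ {\rm vec}\,\mathcal A_K({\bf x})]\big\|\le\gamma_2,\qquad
\max_{k\ge1}\|\mathcal A_k({\bf x})\|\le\gamma_3,\\
\mathcal A_0({\bf x})\succeq\Big((2+\delta^2)\gamma_1+\sqrt{2\ell}\,\gamma_2+\big(\tfrac13+\tfrac1\delta\big)R\ell\,\gamma_3\Big)\Id .
\end{gather*}
\end{theorem}
All four conditions are linear matrix inequalities in $({\bf x},\gamma_1,\gamma_2,\gamma_3)$. They are most useful when $\mathcal A_0({\bf x})$ is well conditioned, as in the minimization of a quantile of the largest eigenvalue.

\section{Applications in Random Cayley Graphs}\label{sec:cayley}

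The Alon--Roichman theorem says that $O(\log|G|)$ random elements of a finite group $G$ generate an expander \cite{ar}. Landau and Russell derived it from matrix concentration \cite{lr}. An inequality containing the term $R\log d$ is vacuous for $o(\log d)$ summands of norm $R$. The third exponent in \eqref{eq:limits} grows faster than $t/R$, and this removes the obstacle.

\begin{theorem}\label{thm:cayley}
Suppose that every nontrivial irreducible representation of $G$ has dimension at least $D$. Let $g_1,\dots,g_n$ be independent and uniform in $G$. Let $\lambda_*$ be the norm of the normalized adjacency operator of the Cayley multigraph with generators $g_j^{\pm1}$, restricted to functions of mean zero. Then, for $0<\epsilon<1$,
\[
\PP\{\lambda_*\ge\epsilon\}\le2|G|\Big(\frac{\e^3}{\epsilon^2\min\{D,n\}}\Big)^{\epsilon n}.
\]
\end{theorem}
For fixed $\epsilon$, therefore, $o(\log|G|)$ generators suffice whenever $D\to\infty$. This uses only the growth rate of $\Psi_R$. A gain of the same order may also be accessible through the mgf comparison of \cite{tropp26}.

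\section{Conclusion}\label{sec:con}

We have replaced the commutative exponent of \cite{zhang} by an explicit function of $\rho$, $\kappa$ and the cumulant function of the weights. The new exponent is attained by Gaussian and Poisson series, in the sense of Theorem \ref{thm:sharp} and Remark \ref{rem:scope}.

Three limitations remain. For L\'evy measures with several jump sizes, we have not proved that $\Psi$ is optimal. For Poisson weights, a better bound on the tail probability may hold in moderate dimensions. Finally, our optimality statements concern bounds in terms of $\rho$ and $\kappa$. The results of \cite{bbvh,bvh,tropp26} use more of the covariance and can be more precise for particular matrices, for instance when $\E\X^2$ is far from a multiple of the identity.

\appendices

\section{Representations of Symmetric Groups}\label{app:sym}

The following standard facts are used only for Theorem \ref{thm:sharp}. For a Young diagram $\Lambda$ with $l$ boxes, let $f^\Lambda$ be the dimension of the corresponding irreducible representation of $S_l$. The box in row $i$ and column $j$ has content $j-i$. Let $J_i=\sum_{j<i}(j\,i)$ be the Jucys--Murphy elements.

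{\it (S1)} The representation $\Lambda$ has a basis indexed by standard tableaux. In this basis $J_i$ is diagonal, and its eigenvalue is the content of the box containing $i$ \cite{ov}.

{\it (S2)} Let $\chi$ be the normalized trace of $S_l$ acting on $(\mathbb C^m)^{\otimes l}$. It is compatible with the inclusions $S_l\subset S_{l+1}$. The multiplicity of $\Lambda$ in this representation is $s_\Lambda(1,\dots,1)$. Here $\Lambda$ has at most $m$ rows, and
\[
s_\Lambda(x_1,\dots,x_m)=\frac{\det(x_i^{h_j})}{V(x)},\qquad h_j=\Lambda_j+m-j,\qquad V(x)=\prod_{i<j}(x_i-x_j).
\]
Furthermore, $\sum_{|\Lambda|=l}f^\Lambda s_\Lambda(x)=(x_1+\dots+x_m)^l$ \cite{mac}.

{\it (S3)} On each fixed permutation, the normalized character of the diagram with $m$ rows of length $N$ converges to $\chi$ as $N\to\infty$ \cite{vk}.

\section{Proofs of the Main Results}\label{app:proof}

\subsection{Proof of Lemma \ref{lem:poisson}}
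\begin{IEEEproof}
The ratio $\phi_r(\theta)/\phi_r(-\theta)$ is continuous in $r$. It tends to $\infty$ as $r\to\infty$ and to $0$ as $r\to-\infty$. Since $\phi(\pm\theta)>0$, we can choose $r$ and then $c>0$ so that $g:=\phi-c\phi_r$ vanishes at $\pm\theta$.

We also have $g(0)=g'(0)=0$. By two applications of Rolle's theorem, $g''$ has zeros $s_1\in(-\theta,0)$ and $s_2\in(0,\theta)$. By \eqref{eq:LK}, the function
\[
\e^{-rs}g''(s)=\int_{\mathbb R}\e^{(u-r)s}\mu(du)-c
\]
is convex in $s$. Hence $g''\le0$ on $[s_1,s_2]$ and $g''\ge0$ on the rest of $[-\theta,\theta]$.

On $[s_1,s_2]$ the function $g$ is concave with $g(0)=g'(0)=0$, so it is nonpositive. On each remaining interval it is convex and nonpositive at both endpoints, so it is again nonpositive.
\end{IEEEproof}

\subsection{Proof of Lemma \ref{lem:bounded}}
\begin{IEEEproof}
Steps 1--3 treat case (a) of Definition \ref{def:type}.

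{\it Step 1: a grading.} Let $\mathcal H$ be the space of square-integrable $\mathbb C^d$-valued functions of $(\Z_j)_j$. Matrices act on $\mathcal H$ by multiplication, and all operators below are bounded. Let $\mathcal E_j$ integrate out $\Z_j$, and let $\mathcal Q_j=1-\mathcal E_j$. These are commuting orthogonal projections, and they commute with constant matrices. Put $\cD=\sum_j\mathcal Q_j$, and let $\mathcal H_p$ be its eigenspace for the eigenvalue $p=0,1,\dots$.

Since $\mathcal E_j\Z_j\mathcal E_j=0$, we have
\[
\X=\cL+\cL^*+\mathcal P,\qquad\cL=\sum_j\Z_j\mathcal E_j=\sum_j\mathcal Q_j\Z_j\mathcal E_j,\qquad\mathcal P=\sum_j\mathcal Q_j\Z_j\mathcal Q_j .
\]
The matrix $\Z_j$ commutes with $\mathcal E_i$ for $i\ne j$. Therefore $\cL\mathcal H_p\subset\mathcal H_{p+1}$ and $\mathcal P\mathcal H_p\subset\mathcal H_p$. The assumption $\lmax(\Z_j)\le R$ gives $\mathcal P\preceq R\,\cD$.

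{\it Step 2: the bound on $\cL$.} We claim that
\begin{equation}\label{eq:LL}
\|\cL F\|^2\le(v_c+v_f)\|F\|^2+v_c\langle F,\cD F\rangle,\qquad F\in\mathcal H .
\end{equation}
For $l\in\mathcal G_j$ let $x_l=\mathcal E_j(\zeta_lF)$, and let ${\bf V}_j=\E\Z_j^2=\sum_{l\in\mathcal G_j}\B_l^2$. Bessel's inequality, applied to $F$ and to ${\bf V}_j^{1/2}F$, gives
\begin{equation}\label{eq:bessel}
\sum_{l\in\mathcal G_j}\|x_l\|^2\le\|\mathcal Q_jF\|^2,\qquad
\sum_{l\in\mathcal G_j}\langle x_l,{\bf V}_jx_l\rangle\le\langle\mathcal Q_jF,{\bf V}_j\mathcal Q_jF\rangle .
\end{equation}
If $l\in\mathcal G_j$ and $l'\in\mathcal G_{j'}$ with $j\ne j'$, the operators $\mathcal E_j\zeta_l$ and $\zeta_{l'}\mathcal E_{j'}$ commute. It follows that $\langle\B_l\zeta_l\mathcal E_jF,\B_{l'}\zeta_{l'}\mathcal E_{j'}F\rangle=\langle\B_lx_{l'},\B_{l'}x_l\rangle$. Expanding the square, we obtain
\[
\|\cL F\|^2=\sum_j\langle\mathcal E_jF,{\bf V}_j\mathcal E_jF\rangle+\sum_{l,l'}\langle\B_lx_{l'},\B_{l'}x_l\rangle-\sum_j\sum_{l,l'\in\mathcal G_j}\langle\B_lx_{l'},\B_{l'}x_l\rangle .
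\]
By Definition \ref{def:kappa} and \eqref{eq:bessel}, the second sum is at most $v_c\sum_l\|x_l\|^2\le v_c\langle F,\cD F\rangle$. By the Cauchy--Schwarz inequality and \eqref{eq:bessel}, the $j$-th term of the third sum has modulus at most
\[
\sum_{l,l'\in\mathcal G_j}\|\B_lx_{l'}\|^2\le\langle\mathcal Q_jF,{\bf V}_j\mathcal Q_jF\rangle .
\]
The first and third sums together thus contribute at most $\sum_j\langle F,{\bf V}_jF\rangle\le(v_c+v_f)\|F\|^2$. This proves \eqref{eq:LL}.

Write $F=\sum_pF_p$ with $F_p\in\mathcal H_p$. By \eqref{eq:LL}, $\|\cL F_{p-1}\|^2\le(v_f+v_cp)\|F_{p-1}\|^2$. Hence
\begin{equation}\label{eq:form}
|\langle F,\cL F\rangle|\le\sum_{p\ge1}\sqrt{v_f+v_cp}\,\|F_p\|\,\|F_{p-1}\|\le\|F\|\big(v_f\|F\|^2+v_c\langle F,\cD F\rangle\big)^{1/2}.
\end{equation}

{\it Step 3: a time-dependent weight.} Let $a(\tau)=a_0\e^{R\tau}+(\e^{R\tau}-1)/R$, where $a_0=Ry/(v_c(\e^{R\theta}-1))$. Then $a>0$ and $a'=Ra+1$. For $0\le\tau\le\theta$, define
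\[
w(\tau)=\sqrt{\frac{a(\theta-\tau)}{a(\tau)}},\qquad
g(\tau)=\frac{a(\tau)+a(\theta-\tau)}2,\qquad
h(\tau)=\frac1{2a(\tau)}+\frac1{2a(\theta-\tau)} .
\]
These satisfy $w'/w=-R-h$ and $w+w^{-1}=2\sqrt{gh}$.

Fix $F\in\mathcal H_p$ and put $U(\tau)=w(\tau)^{\cD}\e^{\tau\X}F$. By Step 1,
\[
U'=\big(-(R+h)\cD+w\cL+w^{-1}\cL^*+\mathcal P\big)U .
\]
We use $\mathcal P\preceq R\,\cD$, then \eqref{eq:form} and the arithmetic-geometric mean inequality:
\begin{align*}
\frac12\frac d{d\tau}\|U\|^2&\le2\sqrt{gh}\,|\langle U,\cL U\rangle|-h\langle U,\cD U\rangle\\
&\le v_cg\|U\|^2+\frac h{v_c}\big(v_f\|U\|^2+v_c\langle U,\cD U\rangle\big)-h\langle U,\cD U\rangle
=\Big(v_cg+\frac{v_f}{v_c}h\Big)\|U\|^2 .
\end{align*}
The choice of $a_0$ gives $a(\theta)/a_0=\e^{R\theta}(1+x/y)$. Since $1/a=a'/a-R$, we get
\[
v_c\int_0^\theta g\,d\tau=v_c\int_0^\theta a\,d\tau=y+v_c\phi_R(\theta),\qquad
\int_0^\theta h\,d\tau=\int_0^\theta\frac{d\tau}a=\log\Big(1+\frac xy\Big).
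\]
Thus $\|U(\theta)\|\le\e^\Gamma\|U(0)\|=\e^\Gamma w(0)^p\|F\|$. As $w(0)/w(\theta)=a(\theta)/a_0$, we conclude that
\[
\langle F,\e^{\theta\X}F\rangle=w(\theta)^{-p}\langle F,U(\theta)\rangle\le\Big[\e^{R\theta}\Big(1+\frac xy\Big)\Big]^p\e^\Gamma\|F\|^2 .
\]
For a constant vector $f$, the choices $F=f\in\mathcal H_0$ and $F=\X f\in\mathcal H_1$ give \eqref{eq:two}.

{\it Step 4: case (b).} The measure $\mu$ is a weak limit of finitely supported measures of mass $v$ on $[-R,R]\setminus\{0\}$. By \eqref{eq:LK}, $\xi$ is then a limit in law of finite sums of independent centered Poisson variables, with jumps in $[-R,R]$ and total variance $v$. Approximating each Poisson law by binomial laws, we see that $\xi$ is a limit in law of finite sums $\sum_i\eta_i$. Here the $\eta_i$ are independent and centered, $|\eta_i|\le R$, and their variances $c_i^2$ add up to at most $v$.

Substitute independent copies of such a sum for the $\xi_k$. The result is a bounded independent sum with coefficients $(c_i\A_k)_{i,k}$, and its second moment is $\preceq\E\X^2$. Its block matrix in Definition \ref{def:kappa} is that of $(\A_k)$ tensored with the rank-one matrix $(c_ic_{i'})$. It therefore has type $(v_c,v_f,R)$ in the sense of (a). The quantities $\langle f,\e^{\theta\X}f\rangle$ and $\langle f,\X^2\e^{\theta\X}f\rangle$ are nonnegative continuous functions of the matrix $\X$, so \eqref{eq:two} passes to the limit by Fatou's lemma.

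The last assertion of the lemma follows by minimizing over $y$.
\end{IEEEproof}

\subsection{Proofs of Lemma \ref{lem:mgf} and Theorem \ref{thm:tail}}
\begin{IEEEproof}
We use Stahl's theorem \cite{stahl} in the following form. For self-adjoint ${\bf W}$ and $\A$ with $\|\A\|\le1$, there is a positive measure $\beta$ on $[-1,1]$ such that
\[
\tr\e^{{\bf W}+s\A}=\int\e^{su}\beta(du),\qquad s\in\mathbb R .
\]
The original statement assumes a semidefinite $\A$. The general case follows by adding a multiple of $\Id$, and the support is confined to $[-1,1]$ because the left side is $O(\e^{|s|})$.

Fix $\theta$ and take $c,r$ from Lemma \ref{lem:poisson}. Let $\xi'_k$ be independent variables with cumulant function $c\phi_r$. Then
\[
\E\tr\e^{{\bf W}+\theta\xi_k\A}=\int\e^{\phi(\theta u)}\beta(du)\le\int\e^{c\phi_r(\theta u)}\beta(du)=\E\tr\e^{{\bf W}+\theta\xi_k'\A}.
\]
We exchange the weights one at a time, conditioning on the others. This gives $\E\tr\e^{\theta\X}\le\E\tr\e^{\theta\X'}$, where $\X'=\sum_k\xi_k'\A_k$.

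The series $\X'$ has type $(c\kappa,c(\rho-\kappa),|r|)$. The equalities at $\pm\theta$ in Lemma \ref{lem:poisson} give $c\phi_{|r|}(\theta)=\overline\phi(\theta)$ and $c\Delta_{|r|}(\theta)=\Delta(\theta)$. Lemma \ref{lem:bounded} now yields Lemma \ref{lem:mgf}. Theorem \ref{thm:tail} follows from $\cN(t)\le\e^{-\theta t}\tr\e^{\theta\X}$.
\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:bennett}}
\begin{IEEEproof}
By \eqref{eq:H}, for $\theta>0$,
\begin{equation}\label{eq:deriv}
\Psi_R'(\theta)=\frac{v_c}R(\cosh R\theta-1)+\cosh\Big(\frac{R\theta}2\Big)\sqrt{4v_f+v_c^2\Delta_R(\theta)} .
\end{equation}
This function increases strictly from $2\sqrt{v_f}$ to $\infty$. For $s>2\sqrt{v_f}$, put
\[
z_\pm=\tfrac12\big(s\pm\sqrt{s^2-4v_f}\big),\qquad p=v_c+Rz_+,\qquad q=v_c+Rz_-,\qquad\vartheta(s)=\frac1R\log\frac pq .
\]
Then $R^2v_f=(p-v_c)(q-v_c)$ and $R^2\Delta_R(\vartheta)=(p-q)^2/(pq)$. It follows that
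\[
R^2pq\,\big(4v_f+v_c^2\Delta_R(\vartheta)\big)=\big(2pq-v_c(p+q)\big)^2 ,
\]
and $2pq\ge v_c(p+q)$ because $p,q\ge v_c$. Substituting in \eqref{eq:deriv}, we find
\[
R\,\Psi_R'(\vartheta)=\frac{v_c(p-q)^2+(p+q)(2pq-v_c(p+q))}{2pq}=p+q-2v_c=Rs .
\]
Hence $s\vartheta(s)-\Psi_R(\vartheta(s))$ has derivative $\vartheta(s)$. It tends to $0$ as $s\downarrow2\sqrt{v_f}$, so
\begin{equation}\label{eq:legendre}
\sup_{\theta>0}\{\theta t-\Psi_R(\theta)\}=t\vartheta(t)-\Psi_R(\vartheta(t))=I(t).
\end{equation}
Together with Lemma \ref{lem:bounded}, this proves \eqref{eq:bennett}.

Now let $v_f>0$. Take $s=t$, $\theta=\vartheta(t)$, $x=v_c\Delta_R(\theta)$ and $y=z_-(\e^{R\theta}-1)/R$. Then
\[
\e^{R\theta}\Big(1+\frac xy\Big)=\frac{\e^{R\theta}q-v_c}{Rz_-}=\frac{z_+}{z_-}=\frac{z_+^2}{v_f}\le\frac{t^2}{v_f}.
\]
This also gives $y(y+x)=z_+z_-\Delta_R(\theta)=(v_f/v_c)x$. So $y$ is the minimizer in \eqref{eq:H}, and $\Gamma=\Psi_R(\theta)$. The last claim follows from $\cN(t)\le t^{-2}\e^{-\theta t}\tr(\X^2\e^{\theta\X})$ and the second inequality in \eqref{eq:two}.
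\end{IEEEproof}

\subsection{Proof of Corollary \ref{cor:bernstein}}
\begin{IEEEproof}
Let $z=\frac12(\sqrt{v_f}R^2/\ell)^{1/3}$ and define $\theta$ by $1/\theta=R/3+\sqrt{v_c/(2\ell)}+z$. The bound $\phi_R(\theta)\le\theta^2/(2-2R\theta/3)$ gives
\[
\frac{\ell+v_c\phi_R(\theta)}\theta\le\frac{R\ell}3+\sqrt{2v_c\ell}+\frac12v_f^{1/6}(R\ell)^{2/3}.
\]
If $v_f=0$, the second term of $\Psi_R$ vanishes. Otherwise $s=R\theta/2$ is at most $\min\{3/2,R/(2z)\}$, and $\sinh s\le s+s^3/5$ on $[0,3/2]$. Therefore
\[
\frac{H_{v_f/v_c}(v_c\Delta_R(\theta))}\theta\le2\sqrt{v_f}\,\frac{\sinh s}s\le2\sqrt{v_f}+\frac{\sqrt{v_f}R^2}{10z^2}=2\sqrt{v_f}+\frac25v_f^{1/6}(R\ell)^{2/3}.
\]
In both cases $\ell+\Psi_R(\theta)\le\theta T(\ell)$. The tail bound follows from Markov's inequality. The expectation bound follows from $\theta\,\E\lmax(\X)\le\log\E\tr\e^{\theta\X}$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:sharp}}
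\begin{IEEEproof}
{\it Step 1: the parameter $\kappa_0$.} In (G) we have $\omega(\A)=1$, so $\kappa_0\le1$ by \eqref{eq:omega}.

In (P) we write permutations for their images under $\pi_N$. A rectangle has a single removable box, whose content is $N-m$. By (S1) and conjugation,
\begin{equation}\label{eq:star}
\sum_{l\ne i}(i\,l)=(N-m)\Id,\qquad 0\le i\le K .
\end{equation}
Following \cite{biane}, let ${\bf S}$ be the self-adjoint block matrix indexed by $\{0,\dots,K\}$ with ${\bf S}_{ij}=(i\,j)$ for $i\ne j$ and ${\bf S}_{ii}={\bf 0}$. For distinct $i,j,l$ we have $(i\,l)(l\,j)=(i\,j)(i\,l)$. So \eqref{eq:star} gives $({\bf S}^2)_{ij}=(N-m){\bf S}_{ij}-\Id$ for $i\ne j$, while $({\bf S}^2)_{ii}=(mN-1)\Id$. Every block of $({\bf S}-N)({\bf S}+m)$ thus equals $-\Id$. This matrix is negative semidefinite, and hence $\|{\bf S}\|\le N$.

For distinct $i,j\ge1$ we have $\A_j\A_i=\A_i{\bf S}_{ij}$. The block matrix in Definition \ref{def:kappa} is therefore the identity plus the product of a block-diagonal unitary and a principal submatrix of ${\bf S}$. This shows that $\kappa_0\le N+1\le K$.

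{\it Step 2: the exact mgf.} Let $P_n(x)=\sum_{j=0}^n\binom nj\frac{x^j}{(j+1)!}$. In (G), $\X$ is a GUE matrix with entries of variance one, and it is known \cite{ht} that
\begin{equation}\label{eq:gue}
d^{-1}\E\tr\e^{\theta\X}=\e^{\theta^2/2}P_n(\theta^2).
\end{equation}
We show that in (P), for every real $\theta\neq0$,
\begin{equation}\label{eq:charlier}
\lim_{N\to\infty}d^{-1}\E\tr\e^{\theta\X}=\e^{a\phi_1(\theta)}P_n\big(a\Delta_1(\theta)\big).
\end{equation}

By \eqref{eq:star}, $\X+a(1-m/N)\Id$ is a sum of independent uniform transpositions $(0\,k)$, and their number is Poisson with mean $Ka/N\to ma$. Given that this number is $l$, the sum has norm at most $l$, and with probability tending to one it is conjugate to $J_{l+1}$. By (S3) and dominated convergence, the limit in \eqref{eq:charlier} equals $\e^{-a\theta}\,\E\chi(q^{J_{l+1}})$, where $q=\e^\theta$ and $l$ is Poisson with mean $ma$.

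Put $W(a)=\E\sum_{i\le l}\chi(q^{J_i})$. Differentiating the Poisson weights gives $W'(a)=m\,\E\chi(q^{J_{l+1}})$. By (S1) and (S2), $W(a)$ is the mean of
\[
\sum_{\square\in\Lambda}q^{{\rm content}(\square)}=\frac{q^{1-m}}{q-1}\sum_{j=1}^m\big(q^{h_j}-q^{m-j}\big),
\]
where $\Lambda$ has probability $\e^{-ma}f^\Lambda s_\Lambda(a,\dots,a)/|\Lambda|!$. This is the Charlier ensemble \cite{joh}.

We compute the mean with a difference operator, as in \cite{bc}. Let $\mathcal T_i$ replace $x_i$ by $qx_i$. By (S2), the operator $V^{-1}\sum_i\mathcal T_iV$ multiplies $s_\Lambda$ by $\sum_jq^{h_j}$. Applying it to the identity $\sum_\Lambda f^\Lambda s_\Lambda(x)/|\Lambda|!=\e^{\sum_ix_i}$ gives
\[
\e^{-\sum_ix_i}\sum_\Lambda\frac{f^\Lambda s_\Lambda(x)}{|\Lambda|!}\sum_jq^{h_j}
=\sum_i\e^{(q-1)x_i}\prod_{j\ne i}\frac{qx_i-x_j}{x_i-x_j}
=\frac1{2\pi{\rm i}}\oint\frac{\e^{(q-1)z}}{(q-1)z}\prod_j\frac{qz-x_j}{z-x_j}\,dz .
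\]
The contour encloses the $x_i$ but not $0$. Let all $x_i\to a$, substitute $z=a(1+s)$, and differentiate in $a$. We obtain
\[
\frac{W'(a)}m=\frac{q^{1-m}}{m(q-1)}\operatorname*{Res}_{s=0}\Big(q+\frac{q-1}s\Big)^m\e^{(q-1)a(1+s)}
=\e^{(q-1)a}\sum_{j=0}^n\frac1m\binom m{j+1}\frac1{j!}\Big(\frac{a(q-1)^2}q\Big)^j .
\]
Since $\frac1m\binom m{j+1}=\frac1{j+1}\binom nj$ and $(q-1)^2/q=\Delta_1(\theta)$, this proves \eqref{eq:charlier}.

{\it Step 3: proof of \eqref{eq:sharp}.} The upper bound is Lemma \ref{lem:mgf}. In (G), $\Psi(\theta)=\theta^2/2+H_n(\theta^2)$. In (P), $\Psi(\theta)\to a\phi_1(\theta)+H_n(a\Delta_1(\theta))$. It therefore suffices to show that $\e^{H_n(x)}\le4m^3P_n(x)$ for all $x>0$.

Let $j\in\{0,\dots,n\}$ maximize $\binom njx^j/j!$. Then $(n-j)x\le(j+1)^2$ and $j^2\le(n-j+1)x$. Put $y=\min\{j+1,(n-j+1)x/j\}$, where the second entry is $\infty$ if $j=0$. We have
\[
j\le y\le j+1\qquad\text{and}\qquad\frac{(n-j)x}{j+1}\le y\le\frac{(n-j+1)x}j .
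\]
So the $j$-th term is largest both in the series of $\e^y$ and in the binomial expansion of $(1+x/y)^n$. Since $y\le m$, Markov's inequality shows that the first $2m$ terms make up at least half of $\e^y$. Consequently,
\[
\e^{H_n(x)}\le\e^y\Big(1+\frac xy\Big)^n\le4m\frac{y^j}{j!}\cdot m\binom nj\Big(\frac xy\Big)^j\le4m^3P_n(x).
\]

{\it Step 4: proof of \eqref{eq:ldp}.} In (G), let $Y$ be $\sqrt n$ times a uniformly chosen eigenvalue of $\X$, and set $\gamma=1$. In (P), let $Y$ be the limit in law of a uniformly chosen eigenvalue as $N\to\infty$, which exists by \eqref{eq:charlier}. Let $\Psi_*$ and $I_*$ be the functions $\Psi_R$ and $I$ for the type $(1,1,0)$ in (G), and for $(\gamma,\gamma,1)$ in (P). By \eqref{eq:sharp} and the scaling property of $H_n$,
\begin{equation}\label{eq:scaled}
\log\E\,\e^{\theta Y}=n\Psi_*(\theta)+O(\log m),\qquad\theta>0 .
\end{equation}
Put $s=x\sqrt\gamma$. The same scaling and \eqref{eq:legendre} give $I(t)=nI_*(s)$.

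Given $\delta>0$, choose $\theta>0$ with $\Psi_*'(\theta)=s+\delta$. Tilt the law of $Y$ by $\e^{\theta Y}$. By \eqref{eq:scaled}, the differentiability of $\Psi_*$ and Chernoff's bound, $Y/n\to s+\delta$ in probability under the tilted law. Undoing the tilt gives
\[
\liminf_{n\to\infty}\frac1n\log\PP\{Y>ns\}\ge\Psi_*(\theta)-\theta(s+2\delta).
\]
The right side tends to $-I_*(s)$ as $\delta\downarrow0$. Finally, $d^{-1}\E\,\cN(t)\ge\PP\{Y>ns\}$ in (G), and the same holds for the lower limit in (P) by the portmanteau theorem. The matching upper bound is Corollary \ref{cor:bennett}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:chance}}
\begin{IEEEproof}
We may assume that some $\mathcal A_k({\bf x})$ with $k\ge1$ is nonzero. By \eqref{eq:omega}, the series $\sum_k\xi_k\mathcal A_k({\bf x})/\gamma_3$ has type $(\gamma_2^2/\gamma_3^2,\gamma_1^2/\gamma_3^2,R)$. Apply Corollary \ref{cor:bernstein}, multiply by $\gamma_3$, and use $\gamma_1^{1/3}(R\ell\gamma_3)^{2/3}\le\delta^2\gamma_1+R\ell\gamma_3/\delta$.
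\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:cayley}}
\begin{IEEEproof}
Put $D'=\min\{D,n\}$. We may assume $\epsilon^2D'>1$, since otherwise the bound exceeds one. Let $\pi$ be a nontrivial irreducible unitary representation of dimension $d_\pi$, and let $\Z_j=\frac12(\pi(g_j)+\pi(g_j)^*)$. Then $\E\Z_j={\bf 0}$ and $\|\Z_j\|\le1$. For self-adjoint ${\bf W}$, Schur orthogonality gives
\[
\E(\tr\Z_j{\bf W})^2\le\E|\tr\pi(g_j){\bf W}|^2=\|{\bf W}\|_F^2/d_\pi .
\]
By \eqref{eq:omega}, both sums $\pm\sum_j\Z_j$ have type $(n/D',n,1)$. For $\e^\theta=\epsilon^2D'$,
\[
\Psi_R(\theta)\le\frac n{D'}\,\e^\theta+2\sqrt n\,\e^{\theta/2}\le3\epsilon n .
\]
Lemma \ref{lem:bounded} yields $\PP\{\|\sum_j\Z_j\|\ge\epsilon n\}\le2d_\pi\e^{(3-\theta)\epsilon n}$. Now $n\lambda_*$ is the maximum of $\|\sum_j\Z_j\|$ over $\pi$, and $\sum_\pi d_\pi\le|G|$. A union bound finishes the proof.
\end{IEEEproof}

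\end{document}
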